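\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\mini}{\mathop{\rm minimize}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{{\rm dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Optimal rates from $\mathcal{O}(k^{-7/2})$ to $\mathcal{O}(k^{-5})$ for a regularized Newton method with generalized regularization terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.}
Yamakawa and Yamashita proved global $\mathcal{O}(k^{-2})$ convergence of a regularized Newton method whose regularization may be quadratic, cubic, or of elastic net type. This paper gives a deterministic method that uses the same subproblem and the same smoothness constant $L$, and whose error after $k$ iterations is $\mathcal{O}(L \Vert x_0-x^*\Vert_s^3\, k^{-2-3/s})$ for all $s\in[1,2]$ simultaneously. The hidden constant is absolute, and the method needs no information about the solution $x^*$. For $s=2$ this is the known optimal rate. For $s=1$ it removes all logarithmic and dimensional factors from a recent $\widetilde{\mathcal{O}}(k^{-5})$ bound. These rates follow from one estimate in terms of the sorted entries of $x_0-x^*$. We prove that, in high dimension, this estimate is optimal among deterministic methods on every ball of every symmetric norm. The method also converges quadratically under a local error bound.
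}

\section{Introduction}
The subject of this paper is the problem
\begin{align}\label{problem}
\mini_{x\in\R^n}\quad f(x),
\end{align}
in which $f$ is convex, twice continuously differentiable, and has a minimizer $x^*$. We write $f^*\coloneqq f(x^*)$. Throughout, $L$ is a constant that bounds the variation of the Hessian; see (A1) in Section~\ref{sec:global}.

A regularized Newton method (RNM) adds a penalty on the step to the quadratic model of $f$. Cubic penalties~\cite{NePo06} and suitably scaled quadratic penalties~\cite{Mi23,DoNe24} both give $f(x_k)-f^*=\mathcal{O}(k^{-2})$. Yamakawa and Yamashita~\cite{YaYa24} unified them in a generalized RNM (GRNM), whose step at a point $y$ solves
\begin{align}\label{subproblem}
\mini_{d\in\R^n}\quad \langle\nabla f(y),d\rangle+\frac12\langle\nabla^2f(y)d,d\rangle+\frac{\mu}{p}\Vert d\Vert^p+\rho\Vert d\Vert_1 .
\end{align}
Their main theorem gives the rate $\mathcal{O}(k^{-2})$ for $p\in(1,3]$ when the initial level set is bounded. They also proved local convergence of order $(p+1)/2$, and they posed the problem of finding a GRNM with the rate $\mathcal{O}(k^{-3})$.

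Faster methods are known when $\rho=0$. Nesterov~\cite{Ne08} obtained $\mathcal{O}(k^{-3})$, and Doikov~\cite{Do26} recently did so with one linear system per iteration. The scheme of Monteiro and Svaiter~\cite{MoSv13}, as refined in~\cite{KoGa22,Ca22}, has error $\mathcal{O}(L\Vert x_0-x^*\Vert^3k^{-7/2})$ after $k$ evaluations. This is optimal in high dimension if only the Euclidean distance to the solution is taken into account~\cite{ArShSh19}.

The $L^1$ term in~\eqref{subproblem} was motivated by sparsity, which the Euclidean distance does not detect. Loginov et al.~\cite{Lo26} showed that, on an $L^1$ ball of known radius $R$, a second-order method can reach the error $LR^3k^{-5}$ up to factors polylogarithmic in $k$ and $n$, and that the exponent is optimal. Their method needs Steiner points of polytopes, which they compute either by random sampling or in exponential time. They asked whether the logarithmic factors are necessary. Bullins et al.~\cite{Bu26} found the corresponding effect for nonsmooth first-order optimization with nondual norms, also up to logarithmic factors.

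We determine the rate up to an absolute constant. For $u\in\R^n$, let $u_{(1)}\geq u_{(2)}\geq\cdots$ be the absolute values of its entries, followed by zeros, and define
\begin{align}\label{omega}
\omega_k(u)\coloneqq\max\Biggl\{\frac1k\sum_{i\leq k}u_{(i)},\ \Bigl(\frac1k\sum_{i>k}u_{(i)}^2\Bigr)^{1/2}\Biggr\}.
\end{align}
Our contribution is a deterministic GRNM, defined for every $p>1$ and requiring only $L$, together with
\begin{description}
\item[(i)] the bound $f(x_k)-f^*=\mathcal{O}(L\,\omega_k(x_0-x^*)^3k^{-2})$ for all $k$ and $n$, which implies $\mathcal{O}(L\Vert x_0-x^*\Vert_s^3\,k^{-2-3/s})$ for all $s\in[1,2]$ and needs no bounded level set;
\item[(ii)] a matching lower bound for deterministic methods when the number of evaluations is at most $n$;
\item[(iii)] local quadratic convergence for every $p$ under the error bound condition of~\cite{YaYa24}.
\end{description}
In particular, the logarithmic factors in the second-order bound of~\cite{Lo26} are unnecessary. For $1<s<2$, we know of no earlier second-order bound with the exponent $2+3/s$. These results concern the number of evaluations of $f$ and its derivatives. Our constant is very large, and each iteration solves an auxiliary convex program that is more expensive than~\eqref{subproblem}.

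Section~\ref{sec:prelim} proves a bound on the number of cuts in a new cutting-plane scheme, which is the main new ingredient. Section~\ref{sec:method} states the method. Sections~\ref{sec:global} and~\ref{sec:local} analyze its global and local behavior, and Section~\ref{sec:conclusion} lists open questions. The lower bound is proved in Appendix~\ref{app:lower}.

Our notation is as follows. The $i$-th entry of $u$ is $[u]_i$, and $e_i$ is the $i$-th coordinate vector. The Euclidean and $L^s$ norms are $\Vert u\Vert$ and $\Vert u\Vert_s$, and $B(x,r)$ is a closed Euclidean ball. For a positive definite matrix $\Sigma$, we put $\Vert u\Vert_\Sigma\coloneqq\langle\Sigma u,u\rangle^{1/2}$. The solution set of~\eqref{problem} is $X^*$. A norm is called symmetric if it is invariant under permutations and sign changes of the entries. Logarithms are natural.

\section{Preliminaries}\label{sec:prelim}
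The results of this section do not involve $f$. Define the Huber function and its sum over the entries of a vector by
\begin{align*}
h(t)\coloneqq\begin{cases}t^2&\text{if }|t|\leq1,\\ 2|t|-1&\text{if }|t|>1,\end{cases}
\qquad H(u)\coloneqq\sum_i h([u]_i).
\end{align*}
For a positive integer $N$, let $\Vert\cdot\Vert_{(N)}$ be the norm on $\R^n$ whose unit ball is $\mathcal{K}_N\coloneqq\{u\in\R^n;\,H(u)\leq N\}$.

\begin{lemma}\label{lem:norm}
For $u\in\R^n$, $N\leq N'$, and $s\in[1,2]$, we have
\begin{description}
\item[{\rm (a)}] $\Vert u\Vert_{(1)}=\Vert u\Vert$ and $\Vert u\Vert_{(N')}\leq\Vert u\Vert_{(N)}\leq (N'/N)\Vert u\Vert_{(N')}$;
\item[{\rm (b)}] $\Vert u\Vert_{(N)}\leq3\omega_N(u)\leq3N^{-1/s}\Vert u\Vert_s$.
\end{description}
\end{lemma}

\begin{proof}
Clearly $\mathcal{K}_1=B(0,1)$. Since $H$ is convex and $H(0)=0$, we have $\mathcal{K}_N\subset\mathcal{K}_{N'}\subset(N'/N)\mathcal{K}_N$. This proves (a).

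For (b), let $u\neq0$. Apply $h(t)\leq2|t|$ to the $N$ largest entries and $h(t)\leq t^2$ to the others. This gives $H(u/(3\omega_N(u)))\leq2N/3+N/9\leq N$. H\"older's inequality gives $u_{(N)}\leq N^{-1}\sum_{i\leq N}u_{(i)}\leq N^{-1/s}\Vert u\Vert_s$. Hence also $N^{-1}\sum_{i>N}u_{(i)}^2\leq N^{-1}u_{(N)}^{2-s}\Vert u\Vert_s^s\leq N^{-2/s}\Vert u\Vert_s^2$.
\end{proof}

For $t\in\R$ and $\beta>0$, put
\begin{align*}
\psi(t,\beta)\coloneqq\min_{b\geq\beta}\ \Bigl(b+\frac{t^2}{b}\Bigr).
\end{align*}
The minimum is attained at $b=\max\{\beta,|t|\}$, and so $\psi(t,1)=1+h(t)$. Let $\mathcal{C}\subset\R^m$ be convex. A \emph{cut} is a pair $(a,c)\in\R^m\times\R^m$ with $a\neq0$. To a possibly empty list of cuts $(a_1,c_1),\ldots,(a_j,c_j)$ we associate the problem
\begin{align}\label{center}
\begin{aligned}
&\mini_{c\in\mathcal{C},\ \Sigma\succ0}&&F(c,\Sigma)\coloneqq\sum_{l=1}^m\psi([c]_l,\Vert e_l\Vert_\Sigma)-\frac12\log\det\Sigma-m\\
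&\text{subject to}&&\langle a_i,c_i-c\rangle\geq\Vert a_i\Vert_\Sigma\quad(i=1,\ldots,j).
\end{aligned}
\end{align}
The constraints say that an ellipsoid centered at $c$ lies in a polyhedron. The problem is convex in the variables $(c,\Sigma^{1/2})$. We call $c$ a \emph{center} of the list if, for some $\Sigma$, the pair $(c,\Sigma)$ is feasible and $F(c,\Sigma)$ exceeds the infimum by at most $1/100$.

The proof below adapts the idea behind the method of inscribed ellipsoids~\cite{TaKhEr88}. Problems like~\eqref{center} with a quadratic penalty appear in~\cite{CrMoPe09}, and $\psi$ is Huber's loss with a scale parameter~\cite{Hu81}.

\begin{proposition}\label{prop:cuts}
Let $(a_1,c_1),\ldots,(a_J,c_J)$ be cuts, and let $c^*\in\mathcal{C}$. Suppose that, for each $j$,
\begin{description}
\item[{\rm (i)}] $c_j$ is a center of the first $j-1$ cuts;
\item[{\rm (ii)}] $\langle a_j,c_j-c^*\rangle\geq\Vert a_j\Vert$.
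\end{description}
Then $J\leq20H(c^*)$.
\end{proposition}

\begin{proof}
Let $V_j$ be the infimum in~\eqref{center} for the first $j$ cuts. Hadamard's inequality and $\psi(t,\beta)\geq\beta\geq1+\log\beta$ give $V_0\geq0$. By (ii), the pair $(c^*,I)$ satisfies all constraints, so $V_J\leq F(c^*,I)=H(c^*)$. It therefore suffices to prove $V_j\geq V_{j-1}+1/20$.

Fix $j$, put $c\coloneqq c_j$, and let $\Sigma$ be the matrix provided by (i). Let $(c',\Sigma')$ be any pair that is feasible for the first $j$ cuts. Set $\bar c\coloneqq(c+c')/2\in\mathcal{C}$ and $\delta\coloneqq(c-c')/2$. The $j$-th constraint reads
\begin{align}\label{newcut}
2\langle a_j,\delta\rangle\geq\Vert a_j\Vert_{\Sigma'}.
\end{align}

We first construct $\bar\Sigma\succ0$ such that
\begin{gather}
\Vert v\Vert_{\bar\Sigma}^2\leq\max\Bigl\{\tfrac14(\Vert v\Vert_\Sigma+\Vert v\Vert_{\Sigma'})^2,\ \Vert v\Vert_\Sigma\Vert v\Vert_{\Sigma'}+\tfrac12\langle v,\delta\rangle^2\Bigr\}\quad\forall v\in\R^m,\label{width}\\
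\log\det\bar\Sigma\geq\tfrac12(\log\det\Sigma+\log\det\Sigma')+\log\tfrac{17}{16}.\label{volume}
\end{gather}
By simultaneous diagonalization, $\Sigma=TT^\top$ and $\Sigma'=TS^2T^\top$, where $T$ is invertible and $S$ is diagonal with entries $S_l>0$.
\begin{description}
\item[{\rm Case (1):}] Some $S_l$ is less than $1/2$. Take $\bar\Sigma\coloneqq\frac14T(I+S)^2T^\top$. The triangle inequality gives~\eqref{width}. Moreover,
\begin{align*}
\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\det\Sigma'}}=\prod_l\frac{(1+S_l)^2}{4S_l}.
\end{align*}
Every factor is at least $1$, and one is at least $9/8$. Thus~\eqref{volume} holds.
\item[{\rm Case (2):}] All $S_l$ are at least $1/2$. Take $G\coloneqq TST^\top$ and $\bar\Sigma\coloneqq G+\frac12\delta\delta^\top$. Since $\Vert v\Vert_G^2=\langle T^\top v,ST^\top v\rangle\leq\Vert v\Vert_\Sigma\Vert v\Vert_{\Sigma'}$, we have~\eqref{width}. From $G\preceq2\Sigma'$ and~\eqref{newcut},
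\begin{align*}
\langle G^{-1}\delta,\delta\rangle\geq\frac{\langle a_j,\delta\rangle^2}{\Vert a_j\Vert_G^2}\geq\frac18.
\end{align*}
Hence $\det\bar\Sigma\geq\frac{17}{16}\det G=\frac{17}{16}\sqrt{\det\Sigma\det\Sigma'}$, which is~\eqref{volume}.
\end{description}

Next we check that $(\bar c,\bar\Sigma)$ satisfies each constraint $i<j$. Write $\alpha\coloneqq\Vert a_i\Vert_\Sigma$, $\alpha'\coloneqq\Vert a_i\Vert_{\Sigma'}$, and $\lambda\coloneqq\langle a_i,\delta\rangle$. Both given pairs satisfy this constraint, so
\begin{align*}
\langle a_i,c_i-\bar c\rangle\geq\max\{\alpha+\lambda,\alpha'-\lambda\}=\frac{\alpha+\alpha'}2+\Bigl|\lambda+\frac{\alpha-\alpha'}2\Bigr|.
\end{align*}
The right-hand side is at least $(\alpha+\alpha')/2$, and its square is at least
\begin{align*}
\alpha\alpha'+\Bigl(\frac{\alpha-\alpha'}2\Bigr)^2+\Bigl(\lambda+\frac{\alpha-\alpha'}2\Bigr)^2\geq\alpha\alpha'+\frac{\lambda^2}2.
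\end{align*}
By~\eqref{width}, it is therefore at least $\Vert a_i\Vert_{\bar\Sigma}$.

Finally, we show that every coordinate $l$ satisfies
\begin{align}\label{psi}
\psi([\bar c]_l,\Vert e_l\Vert_{\bar\Sigma})\leq\tfrac12\psi([c]_l,\Vert e_l\Vert_\Sigma)+\tfrac12\psi([c']_l,\Vert e_l\Vert_{\Sigma'}).
\end{align}
Let $b$ and $b'$ attain the two minima on the right. Then $[c]_l=\theta b$ and $[c']_l=\theta'b'$ with $|\theta|,|\theta'|\leq1$. Put
\begin{align*}
\bar b\coloneqq\frac{b+b'}2,\qquad\widehat b\coloneqq\bar b+\frac{bb'(\theta-\theta')^2}{4\bar b}.
\end{align*}
The right-hand side of~\eqref{psi} equals
\begin{align*}
\bar b+\frac{\theta^2b+\theta'^2b'}2=\widehat b+\frac{[\bar c]_l^2}{\bar b}\geq\widehat b+\frac{[\bar c]_l^2}{\widehat b}.
\end{align*}
So~\eqref{psi} follows if $\widehat b\geq\Vert e_l\Vert_{\bar\Sigma}$. Let $A\coloneqq\frac14(b-b')^2+\frac12bb'(\theta-\theta')^2$, so that $\widehat b^2\geq bb'+A$. By the Cauchy--Schwarz inequality,
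\begin{align*}
2|[\delta]_l|=|\theta b-\theta'b'|\leq|b-b'|+\min\{b,b'\}|\theta-\theta'|\leq\sqrt{6A}.
\end{align*}
Thus $\widehat b^2\geq\max\{\bar b^2,\,bb'+\frac23[\delta]_l^2\}$. Since $b\geq\Vert e_l\Vert_\Sigma$ and $b'\geq\Vert e_l\Vert_{\Sigma'}$, inequality~\eqref{width} gives $\widehat b\geq\Vert e_l\Vert_{\bar\Sigma}$. This proves~\eqref{psi}.

The feasibility of $(\bar c,\bar\Sigma)$, together with~\eqref{volume} and~\eqref{psi}, now yields
\begin{align*}
2V_{j-1}\leq2F(\bar c,\bar\Sigma)\leq V_{j-1}+\tfrac1{100}+F(c',\Sigma')-\log\tfrac{17}{16}.
\end{align*}
As $\log(17/16)>0.06$, we obtain $F(c',\Sigma')\geq V_{j-1}+1/20$. Taking the infimum over $(c',\Sigma')$ completes the proof.
\end{proof}

\begin{remark}
Under the margin condition (ii), the classical perceptron argument bounds the number of its updates by $\Vert c^*\Vert^2$. Proposition~\ref{prop:cuts} replaces this by a multiple of $\sum_i\min\{[c^*]_i^2,|[c^*]_i|\}$, with no dependence on $m$. Large entries are charged only linearly, and this is what takes the rate beyond $k^{-7/2}$.
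\end{remark}

\section{A GRNM with cutting-plane extrapolation}\label{sec:method}
Fix $p>1$, $q\in[0,1]$, and $L>0$. For a radius $r>0$, define
\begin{align*}
\mu(r)\coloneqq2Lr^{3-p},\qquad\rho(r)\coloneqq\frac{qLr^2}{\sqrt n}.
\end{align*}
We use two kinds of solutions of~\eqref{subproblem}.
\begin{itemize}
\item An \emph{$r$-step} at $y$ is a solution $d$ with $\rho=\rho(r)$ such that either $\mu=\mu(r)$ and $\Vert d\Vert\leq r$, or $\mu>\mu(r)$ and $\Vert d\Vert=r$.
\item A \emph{balanced step} at $y$ is a solution $d$ with $\mu=\mu(r)$, $\rho=\rho(r)$, and $\Vert d\Vert=r$ for some $r>0$.
\end{itemize}
Each is determined by a scalar equation that involves only $\nabla f(y)$ and $\nabla^2f(y)$. For $p=2$ and $q>0$, both are elastic net steps. For $p=3$ and $q=0$, a balanced step is a cubic Newton step.

\begin{lemma}\label{lem:exist}
An $r$-step exists for every $y$ and $r>0$. A balanced step exists whenever $\nabla f(y)\neq0$.
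\end{lemma}

\begin{proof}
For $\mu>0$ and $\rho\geq0$, the objective of~\eqref{subproblem} is strictly convex and coercive. Its minimizer $d$ is unique, depends continuously on $(\mu,\rho)$, and satisfies
\begin{align}\label{kkt}
\nabla f(y)+\nabla^2f(y)d=-\mu\Vert d\Vert^{p-2}d-\rho\zeta
\end{align}
for some $\zeta$ with $\Vert\zeta\Vert\leq\sqrt n$ and $\langle\zeta,d\rangle=\Vert d\Vert_1$. Here $\Vert d\Vert^{p-2}d$ means $0$ if $d=0$. Taking the inner product with $d$ gives $\mu\Vert d\Vert^{p-1}\leq\Vert\nabla f(y)\Vert$. Hence $d\to0$ as $\mu\to\infty$, which proves the first claim.

Now let $(\mu,\rho)=(\mu(r),\rho(r))$. The last inequality becomes $2Lr^2(\Vert d\Vert/r)^{p-1}\leq\Vert\nabla f(y)\Vert$, so $\Vert d\Vert<r$ for large $r$. If $\Vert d\Vert\leq r$, then~\eqref{kkt} gives $\Vert\nabla f(y)\Vert\leq\Vert\nabla^2f(y)\Vert r+3Lr^2$, which fails for small $r$. By continuity, $\Vert d\Vert=r$ for some $r$.
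\end{proof}

Algorithm~\ref{alg:inner} looks for a point that is almost as good as every point of $x_0+\sigma\mathcal{K}_N$. It takes Newton steps from points between its current iterate and a center. Each iteration owns one extra coordinate, which compensates for the cut made in that iteration if the cut turns out to be invalid.

\begin{algorithm}[ht]
\caption{(Inner method with parameters $N$ and $\sigma$)}\label{alg:inner}
\begin{algorithmic}[1]
\State Set $M\coloneqq5000N$, $\mathcal{C}\coloneqq\mathcal{K}_N\times\R^M$, $\eta\coloneqq5L\sigma^3$, $w_1\coloneqq x_0$, and $\tau_1\coloneqq1$. Start with no cuts.
\For{$j=1,\ldots,M$}
\State Find a center $c_j=(v_j,\xi_j)\in\R^n\times\R^M$ of the current cuts with $[\xi_j]_j=0$.\label{line:center}
\State Set $z_j\coloneqq x_0+\sigma v_j$ and $y_j\coloneqq(1-\tau_j)w_j+\tau_jz_j$.
\State Compute a $(\tau_j\sigma)$-step $\widehat d_j$ at $y_j$, and set $g_j\coloneqq\nabla f(y_j+\widehat d_j)$.
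\State If $f(y_j+\widehat d_j)\leq f(w_j)-\eta\tau_j^3$, accept the step: $w_{j+1}\coloneqq y_j+\widehat d_j$. Otherwise reject it: $w_{j+1}\coloneqq w_j$.
\State If the step was accepted and $\tau_j<1$, set $\tau_{j+1}\coloneqq2\tau_j$. Otherwise set $\tau_{j+1}\coloneqq\tau_j/2$ and add the cut $(a_j,c_j)$ with $a_j\coloneqq(\sigma g_j,-\eta\tau_j^2e_j)$.
\EndFor
\State Return $w_{M+1}$.
\end{algorithmic}
\end{algorithm}

Line~\ref{line:center} is well defined. Problem~\eqref{center} is feasible because the extra coordinates can be taken large. The $j$-th extra coordinate of $c$ appears in no constraint yet, and setting it to zero does not increase $F$.

\begin{remark}
Several ingredients come from earlier work. Centers are coupled with convex combinations in accelerated level methods~\cite{La15,Lo26}. Steps of prescribed radius are accelerated in~\cite{Ca20}. Doubling and halving a parameter in place of a line search is in the spirit of~\cite{Ca22}. The extra coordinates are a device of Freund and Schapire~\cite{FrSc99}.
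\end{remark}

The main method adjusts $N$ and $\sigma$. A \emph{round} consists of two runs of Algorithm~\ref{alg:inner}, one with $(N,\sigma)$ and one with $(N,3\sigma)$, and thus of $10^4N$ inner iterations. We denote the two outputs by $w$ and $w'$, respectively, and put
\begin{align*}
E(N,\sigma)\coloneqq\frac{15L\sigma^3}{N^2}.
\end{align*}

\begin{algorithm}[ht]
\caption{(Main method)}\label{alg:main}
\begin{algorithmic}[1]
\State Compute a balanced step $d_0$ at $x_0$. Set $x_1\coloneqq x_0+d_0$, $N\coloneqq1$, and $\sigma\coloneqq\Vert d_0\Vert/2$. Begin a round.
\For{$k=1,2,\ldots$}
\State Compute a balanced step $d_k$ at $x_k$, and set $x_{k+1}\coloneqq x_k+d_k$.
\State Carry out the next inner iteration of the current round.
\If{the round is complete}
\State If $f(w)\leq f(x_{k+1})-E(N,\sigma)$, replace $x_{k+1}$ by $w$.\label{line:replace}
\State If $f(w)-f(w')>E(N,\sigma)$, set $\sigma\leftarrow2\sigma$. Otherwise set $(N,\sigma)\leftarrow(2N,\sigma/2)$.\label{line:update}
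\State Begin a new round.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

One iteration of Algorithm~\ref{alg:main} uses two Hessians and evaluates $f$ or its derivatives at no more than four points. The method stops if $\nabla f(x_k)=0$. In the analysis we assume that this never happens.

\section{Global convergence of Algorithm~\ref{alg:main}}\label{sec:global}
We need only the first of the two smoothness inequalities assumed in~\cite{YaYa24}.
\begin{description}
\item[(A1)] For all $x,y\in\R^n$, $\ \Vert\nabla f(x)-\nabla f(y)-\nabla^2f(y)(x-y)\Vert\leq L\Vert x-y\Vert^2$.
\end{description}
It holds if $\nabla^2f$ is Lipschitz continuous with constant $2L$. We begin with a single step.

\begin{lemma}\label{lem:step}
Suppose that {\rm (A1)} holds, and write $g\coloneqq\nabla f(y+d)$.
\begin{description}
\item[{\rm (a)}] If $d$ is an $r$-step at $y$, then $\langle g,d\rangle+r\Vert g\Vert\leq5Lr^3$.
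\item[{\rm (b)}] If $d$ is a balanced step at $y$, then $f(y+d)<f(y)$ and
\begin{gather*}
\Vert g\Vert\leq4L\Vert d\Vert^2,\qquad\Vert d\Vert\leq4\,\dist(y,X^*),\\
f(y+d)-f^*\leq4L\Vert d\Vert^2\,\dist(y,X^*).
\end{gather*}
\end{description}
\end{lemma}

\begin{proof}
In both cases $\Vert d\Vert\leq r$ and $\rho\sqrt n\leq Lr^2$. Put $\nu\coloneqq\mu\Vert d\Vert^{p-1}$. From~\eqref{kkt} and (A1),
\begin{align*}
\langle g,d\rangle\leq-\nu\Vert d\Vert+Lr^3,\qquad\Vert g\Vert\leq\nu+2Lr^2.
\end{align*}
Thus $\langle g,d\rangle+r\Vert g\Vert\leq\nu(r-\Vert d\Vert)+3Lr^3$. For an $r$-step, either $\Vert d\Vert=r$ or $\nu\leq2Lr^2$, and (a) follows.

For a balanced step, $\Vert d\Vert=r$ and $\nu=2Lr^2$. Hence $\langle g,d\rangle\leq-Lr^3$ and $\Vert g\Vert\leq4Lr^2$. Convexity gives $f(y+d)\leq f(y)+\langle g,d\rangle<f(y)$ and, for every $\widehat x\in X^*$,
\begin{align*}
0\leq f(y+d)-f^*\leq\langle g,y+d-\widehat x\rangle\leq-Lr^3+4Lr^2\Vert y-\widehat x\Vert.
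\end{align*}
This proves (b).
\end{proof}

Next we apply Proposition~\ref{prop:cuts} to the inner method.

\begin{lemma}\label{lem:inner}
Suppose that {\rm (A1)} holds and that $N$ is a power of two. The output $w$ of Algorithm~{\rm\ref{alg:inner}} satisfies
\begin{description}
\item[{\rm (a)}] $\Vert w-x_0\Vert_{(N)}\leq2\sigma$;
\item[{\rm (b)}] $f(w)\leq f(u)+E(N,\sigma)$ for every $u$ with $\Vert u-x_0\Vert_{(N)}\leq\sigma$.
\end{description}
\end{lemma}

\begin{proof}
We have $y_j+\widehat d_j=(1-\tau_j)w_j+\tau_j(z_j+\widehat d_j/\tau_j)$ with $\tau_j\in(0,1]$. Moreover, $\Vert z_j-x_0\Vert_{(N)}\leq\sigma$, and $\Vert\widehat d_j/\tau_j\Vert_{(N)}\leq\Vert\widehat d_j\Vert/\tau_j\leq\sigma$ by Lemma~\ref{lem:norm}. Item (a) follows by induction.

For (b), put $\Delta_j\coloneqq f(w_j)-f(u)$, which is nonincreasing in $j$. Suppose, for a contradiction, that $\Delta_{M+1}>E(N,\sigma)=3\eta/N^2$. Let $\mathcal{J}$ be the set of iterations that add a cut. These iterations halve $\tau_j$, and all others double it. Since $\tau_{M+1}\leq\tau_1$, we have
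\begin{align}\label{half}
M\leq2|\mathcal{J}|.
\end{align}

Let $j\in\mathcal{J}$, and let $\ell$ be the linearization of $f$ at $y_j+\widehat d_j$. Lemma~\ref{lem:step}(a) gives
\begin{align*}
\ell(y_j)\geq f(y_j+\widehat d_j)+\tau_j\sigma\Vert g_j\Vert-\eta\tau_j^3.
\end{align*}
Since $\ell$ is affine and $\ell\leq f$, we also have
\begin{align*}
\ell(y_j)\leq(1-\tau_j)f(w_j)+\tau_jf(u)+\tau_j\langle g_j,z_j-u\rangle.
\end{align*}
Together these give
\begin{align*}
\langle g_j,z_j-u\rangle\geq\sigma\Vert g_j\Vert-\eta\tau_j^2+\frac{f(y_j+\widehat d_j)-(1-\tau_j)f(w_j)-\tau_jf(u)}{\tau_j}.
\end{align*}
If the step is rejected, the fraction exceeds $\Delta_j-\eta\tau_j^2=\Delta_{j+1}-\eta\tau_j^2$. If it is accepted, then $\tau_j=1$ and the fraction equals $\Delta_{j+1}$. In both cases,
\begin{align}\label{margin}
\langle g_j,z_j-u\rangle\geq\sigma\Vert g_j\Vert+\Delta_{j+1}-2\eta\tau_j^2.
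\end{align}

Let $\mathcal{B}\coloneqq\{j\in\mathcal{J};\,\Delta_{j+1}<3\eta\tau_j^2\}$. Define $c^*\coloneqq((u-x_0)/\sigma,\xi^*)\in\mathcal{C}$, where $[\xi^*]_j\coloneqq3$ for $j\in\mathcal{B}$ and $[\xi^*]_j\coloneqq0$ otherwise. By~\eqref{margin} and $\Delta_{j+1}>0$, every $j\in\mathcal{J}$ satisfies
\begin{align*}
\langle a_j,c_j-c^*\rangle=\langle g_j,z_j-u\rangle+\eta\tau_j^2[\xi^*]_j\geq\sigma\Vert g_j\Vert+\eta\tau_j^2\geq\Vert a_j\Vert.
\end{align*}
Since $h(3)=5$, Proposition~\ref{prop:cuts} yields
\begin{align}\label{countJ}
|\mathcal{J}|\leq20(N+5|\mathcal{B}|).
\end{align}

It remains to bound $|\mathcal{B}|$. If $j\in\mathcal{B}$, then $3\eta/N^2<3\eta\tau_j^2$, so $1/\tau_j$ is a power of two smaller than $N$. Fix such a value $\tau$, and suppose that $b\geq1$ indices $j\in\mathcal{B}$ have $\tau_j=\tau$. After the first of them, the gap is less than $3\eta\tau^2$. Between two consecutive ones, the parameter must return from $\tau/2$ to $\tau$. This requires an accepted step with parameter $\tau/2$, which lowers the gap by at least $\eta\tau^3/8$. The gap stays positive, so $b-1<24/\tau$, and hence $b\leq24/\tau$. Summing over $\tau$ gives $|\mathcal{B}|\leq24N$.

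Now~\eqref{half} and~\eqref{countJ} give $M\leq4840N$, which contradicts $M=5000N$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:global}
There is an absolute constant $C$ with the following property. If {\rm (A1)} holds, then $\{f(x_k)\}$ is decreasing and, for every $x^*\in X^*$ and every $k\geq1$,
\begin{align*}
f(x_k)-f^*\leq\frac{CL\Vert x_0-x^*\Vert_{(k)}^3}{k^2}\leq\frac{27CL\,\omega_k(x_0-x^*)^3}{k^2}.
\end{align*}
In particular,
\begin{align*}
f(x_k)-f^*\leq27CL\min_{1\leq s\leq2}\frac{\Vert x_0-x^*\Vert_s^3}{k^{2+3/s}}.
\end{align*}
\end{theorem}

\begin{proof}
Monotonicity follows from Lemma~\ref{lem:step}(b) and the test in Line~\ref{line:replace}. By Lemma~\ref{lem:norm}(b), only the first inequality needs proof. Write $R_N\coloneqq\Vert x_0-x^*\Vert_{(N)}$.

We first show that the parameters always satisfy
\begin{align}\label{invariant}
\sigma\leq2R_N.
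\end{align}
Initially this follows from Lemma~\ref{lem:step}(b). If Line~\ref{line:update} doubles $\sigma$, then $f(w)>f^*+E(N,\sigma)$. Lemma~\ref{lem:inner}(b) then forces $\sigma<R_N$ before the update, so~\eqref{invariant} is preserved. The other update preserves it because $R_{2N}\geq R_N/2$.

In particular, $\sigma$ is doubled only finitely often for each value of $N$. Let $n_i$ be the number of these doublings while $N=2^i$. Let $k_i$ be the first iteration that starts with $N=2^i$, and let $\sigma_i$ be the value of $\sigma$ at that moment. Then
\begin{align}\label{levels}
k_0=1,\qquad k_{i+1}=k_i+10^4(n_i+1)2^i,\qquad2^{n_i}\sigma_i\leq2R_{2^i}.
\end{align}

We claim that
\begin{align}\label{entry}
f(x_{k_i})-f^*\leq2^{15}L\,\sigma_i^2R_{2^i}\,4^{-i}\qquad\forall i\geq0.
\end{align}
For $i=0$, Lemma~\ref{lem:step}(b) gives $f(x_1)-f^*\leq16L\sigma_0^2R_1$. For $i\geq1$, consider the round that ends just before iteration $k_i$. Its parameters are $N=2^{i-1}$ and $\sigma=2\sigma_i$, and its outputs satisfy $f(w)-f(w')\leq E\coloneqq E(N,\sigma)$. Put $\theta\coloneqq\sigma/(2R_N)\leq1$ and $u\coloneqq(1-\theta)w+\theta x^*$. Lemma~\ref{lem:inner}(a) gives $\Vert u-x_0\Vert_{(N)}\leq2\sigma+\sigma/2\leq3\sigma$. Hence Lemma~\ref{lem:inner}(b), applied to the run with $(N,3\sigma)$, and convexity give
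\begin{align*}
f(w)-E\leq f(w')\leq f(u)+27E\leq f(w)-\theta(f(w)-f^*)+27E.
\end{align*}
Thus $f(w)-f^*\leq28E/\theta$. Line~\ref{line:replace} ensures $f(x_{k_i})\leq f(w)+E$, and so
\begin{align*}
f(x_{k_i})-f^*\leq\frac{29E}{\theta}=\frac{870L\sigma^2R_N}{N^2}.
\end{align*}
Since $R_N\leq2R_{2^i}$ and $870\cdot32\leq2^{15}$, the claim follows.

Now fix $k$, and choose $l$ with $k_l\leq k<k_{l+1}$. For $i\leq l$, we have $2^i\leq k_i\leq k$, so $R_{2^i}\leq2^{-i}kR_k$ by Lemma~\ref{lem:norm}(a). Combining this with~\eqref{levels}, \eqref{entry}, and monotonicity, we obtain
\begin{align}\label{Qbound}
f(x_k)-f^*\leq\frac{2^{17}Lk^3R_k^3}{Q^5},\qquad\text{where }Q\coloneqq\max_{0\leq i\leq l}2^i4^{n_i/5}.
\end{align}
The elementary inequality $t+2\leq4\cdot2^{t/5}$ for $t\geq0$ gives $(n_i+2)2^i\leq4\sqrt{2^iQ}$. Since $2^l\leq Q$,
\begin{align*}
k\leq10^4\sum_{i=0}^l(n_i+2)2^i\leq\frac{4\cdot10^4\sqrt{2^lQ}}{1-2^{-1/2}}\leq14\cdot10^4\,Q.
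\end{align*}
Substituting this into~\eqref{Qbound} proves the theorem with $C=2^{17}(14\cdot10^4)^5$.
\end{proof}

Two examples illustrate the gain.

\begin{example}
Suppose that $x_0-x^*$ has at most $m$ nonzero entries and Euclidean norm $R$. Then the error is $\mathcal{O}(LR^3\min\{k^{-7/2},m^{3/2}k^{-5}\})$ in every dimension. The method knows neither $m$ nor $R$.
\end{example}

\begin{example}
Suppose that the $i$-th largest entry of $x_0-x^*$ in absolute value is $i^{-2/3}$. Then $\omega_k(x_0-x^*)\leq3k^{-2/3}$, and the error is $\mathcal{O}(Lk^{-4})$ in every dimension. The Euclidean bound of~\cite{KoGa22,Ca22} is of order $Lk^{-7/2}$ here, and the $L^1$ bound of~\cite{Lo26} is $\widetilde{\mathcal{O}}(Lnk^{-5})$.
\end{example}

The dependence on $x_0-x^*$ in Theorem~\ref{th:global} cannot be improved. For $u\in\R^n$, let $\mathcal{U}(u)$ be the convex hull of all vectors obtained from $u$ by permuting entries and changing signs.

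\begin{theorem}\label{th:lower}
Let $1\leq k\leq n$, $x_0\in\R^n$, and $u\in\R^n\setminus\{0\}$. Consider any deterministic method that chooses points $y_1,\ldots,y_k$, each from the values, gradients, and Hessians of $f$ at the preceding points. There is a convex $f$ with a $2L$-Lipschitz Hessian and a minimizer in $x_0+\mathcal{U}(u)$ such that
\begin{align*}
\min_{1\leq j\leq k}f(y_j)-f^*\geq\frac{L\,\omega_k(u)^3}{256\pi^2k^2}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Computing $x_k$ involves at most $4k$ points, including $x_k$ itself, and Lemma~\ref{lem:norm} gives $\omega_{4k}(u)\geq\Vert u\Vert_{(k)}/12$. A ball of a symmetric norm, centered at the origin, contains $\mathcal{U}(u)$ whenever it contains $u$. Therefore, for $4k\leq n$, Algorithm~\ref{alg:main} is optimal up to an absolute constant on all such balls at once. On the $L^s$ ball of radius $R$ with $s\in[1,2]$, a vector with $4k$ equal nonzero entries shows that the optimal error is of order $LR^3k^{-2-3/s}$. Some restriction on $k$ is necessary, since cutting-plane methods converge linearly in a fixed dimension.

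\begin{remark}
The problem in~\cite{Lo26} is constrained to $X\coloneqq\{x;\Vert x-x_0\Vert_1\leq R\}$, and its logarithmic factors can be removed in that setting too. In Algorithm~\ref{alg:inner}, require $z_j\in X$ in the definition of $\mathcal{C}$, add the constraint $y+d\in X$ to~\eqref{subproblem}, and add the resulting normal vector in~\eqref{kkt} to $g_j$. An $r$-step still exists because $d=0$ is feasible. The proof of Lemma~\ref{lem:step}(a) is unchanged, and the affine function $\ell$ with slope $g_j$ still satisfies $\ell\leq f$ on $X$. Hence Lemma~\ref{lem:inner} holds for $u\in X$. With $\sigma\coloneqq2R/N$ we have $X\subset x_0+\sigma\mathcal{K}_N$, because $H(v)\leq2\Vert v\Vert_1$. So $5000N$ iterations, all at feasible points, give $f(w)-\min_Xf\leq120LR^3N^{-5}$.
\end{remark}

\section{Local quadratic convergence of Algorithm~\ref{alg:main}}\label{sec:local}
Acceleration can destroy fast local convergence; see~\cite{Ji25} for this issue in trust-region methods. Here it does not, because Algorithm~\ref{alg:main} takes a balanced step in every iteration and leaves that sequence only for a sufficient decrease. We use the error bound condition of~\cite{YaYa24}.
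\begin{description}
\item[(A2)] There are $r_1,m_1>0$ such that $\dist(x,X^*)\leq m_1\Vert\nabla f(x)\Vert$ for all $x\in B(x^*,r_1)$.
\end{description}
Apart from the treatment of Line~\ref{line:replace}, the argument follows the pattern of~\cite{LiFuQiYa04,YuZhSo19}.

\begin{theorem}\label{th:local}
Suppose that {\rm (A1)} and {\rm (A2)} hold, and put $\gamma\coloneqq16m_1L$. If $\Vert x_0-x^*\Vert\leq\min\{r_1/7,1/(16\gamma)\}$, then $\{x_k\}$ converges to some $\bar x\in X^*$, and
\begin{align*}
\Vert x_{k+1}-\bar x\Vert\leq3\gamma\Vert x_k-\bar x\Vert^2\qquad\forall k\geq0.
\end{align*}
\end{theorem}

\begin{proof}
Write $s_k\coloneqq\Vert d_k\Vert$ and $R\coloneqq\Vert x_0-x^*\Vert$. Lemma~\ref{lem:step}(b) gives $s_0\leq4R$, so $\gamma s_0\leq1/4$. We show by induction that $s_k\leq4^{-k}s_0$ and that Line~\ref{line:replace} never makes a replacement.

Suppose that no replacement occurs before iteration $k$ and that $s_i\leq4^{-i}s_0$ for $i\leq k$. The point $x^+\coloneqq x_k+d_k$ satisfies $\Vert x^+-x^*\Vert\leq R+\frac43s_0\leq7R\leq r_1$. By (A2) and Lemma~\ref{lem:step}(b), $\dist(x^+,X^*)\leq\gamma s_k^2/4$. Hence
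\begin{align*}
f(x^+)-f^*\leq\Vert\nabla f(x^+)\Vert\,\dist(x^+,X^*)\leq\gamma Ls_k^4\leq64^{-k}Ls_0^3.
\end{align*}
The product $N\sigma$ never decreases, and $N\leq k$ in iteration $k\geq1$. Thus $E(N,\sigma)\geq\frac{15}8Ls_0^3k^{-5}>f(x^+)-f^*$, and no replacement can occur in iteration $k$. So $x_{k+1}=x^+$, and Lemma~\ref{lem:step}(b) gives
\begin{align*}
s_{k+1}\leq\gamma s_k^2\leq s_k/4.
\end{align*}
This completes the induction.

The sequence $\{x_k\}$ therefore converges, and its limit $\bar x$ lies in $X^*$ because $f(x_k)\to f^*$. Summing geometric series gives $\frac23s_k\leq\Vert x_k-\bar x\Vert\leq\frac43s_k$. Hence $\Vert x_{k+1}-\bar x\Vert\leq\frac43\gamma s_k^2\leq3\gamma\Vert x_k-\bar x\Vert^2$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
With the subproblem of Yamakawa and Yamashita, a single method attains the optimal deterministic rate in high dimension for every symmetric measure of the initial distance. The rate ranges from $k^{-7/2}$ for the Euclidean norm to $k^{-5}$ for the $L^1$ norm, and local convergence is quadratic. The improvement comes from the points at which the subproblem is formed. The $L^1$ term in~\eqref{subproblem} is allowed but not needed.

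Two questions remain. The first is whether problem~\eqref{center} can be replaced by an update that costs no more than a Newton step. The second is whether Theorem~\ref{th:lower} holds for randomized methods with no logarithmic loss.

\appendix
\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We use the resisting oracle of~\cite{GuNe15} with a product smoothing kernel, as in~\cite{Lo26}. The additional step is to find a large cube inside $\mathcal{U}(u)$. Quantities like~\eqref{omega} are related to partitions of the coordinates in a similar way in~\cite{Mo90}.

\begin{proof}
We may assume that $x_0=0$ and that the entries of $u$ are nonnegative and nonincreasing. Put $\omega\coloneqq\omega_k(u)$. Replace the first $k$ entries of $u$ by their mean, and call the result $\widetilde u$. This vector lies in $\mathcal{U}(u)$ and still has nonincreasing entries.

Split $\widetilde u$ into $k$ vectors according to the residue of the index modulo $k$. Each part contains the mean as an entry. Its $l$-th entry is at least every entry of $u$ with index in $(lk,(l+1)k]$, so its squared norm is at least $k^{-1}\sum_{i>k}u_{(i)}^2$. Hence each part has norm at least $\omega$. Normalizing the parts gives orthonormal vectors $b_1,\ldots,b_k$ with disjoint supports. The set $\mathcal{U}(u)$ is closed under multiplying entries by numbers in $[-1,1]$, and therefore
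\begin{align}\label{cube}
\sum_{i=1}^k[t]_ib_i\in\mathcal{U}(u)\qquad\text{whenever }\Vert t\Vert_\infty\leq\omega.
\end{align}

Define $P\colon\R^n\to\R^k$ by $[Px]_i\coloneqq\langle b_i,x\rangle$, and set
\begin{align*}
\gamma\coloneqq\frac{\omega}{2k},\qquad\delta\coloneqq\frac\gamma8,\qquad\kappa\coloneqq\frac{2L\delta^2}{\pi^2}.
\end{align*}
Let $\phi(t)\coloneqq\prod_{i=1}^k\delta^{-1}\cos^2(\pi[t]_i/(2\delta))$ on $[-\delta,\delta]^k$, and $\phi(t)\coloneqq0$ elsewhere. This is a symmetric, continuously differentiable probability density. Under it, the partial derivatives of $\log\phi$ are independent, with mean zero and variance $\pi^2/\delta^2$. The Cauchy--Schwarz inequality thus gives
\begin{align}\label{fisher}
\int|\langle\nabla\phi(t),v\rangle|\,dt\leq\frac{\pi\Vert v\Vert}{\delta}\qquad\forall v\in\R^k.
\end{align}

When the method chooses $y_j$, select an index $i_j\notin\{i_1,\ldots,i_{j-1}\}$ that maximizes $|[Py_j]_i|$. Select $\epsilon_j\in\{-1,1\}$ with $\epsilon_j[Py_j]_{i_j}\geq0$. Define
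\begin{gather*}
\ell_j(t)\coloneqq\epsilon_j[t]_{i_j}-j\gamma,\qquad\chi_j\coloneqq\max\{-\omega,\ell_1,\ldots,\ell_j\},\\
f_j(x)\coloneqq\kappa\,(\chi_j*\phi*\phi)(Px),
\end{gather*}
and answer the query with $f_j$. Let $f\coloneqq f_k$.

For $j'>j$, we have $\ell_{j'}(Py_j)\leq\ell_j(Py_j)-\gamma$. Hence $\chi_k=\chi_j$ within $L^\infty$ distance $\gamma/2$ of $Py_j$. The kernel $\phi*\phi$ is supported within $L^\infty$ distance $\gamma/4$ of the origin, so $f=f_j$ near $y_j$. All answers are therefore consistent with $f$.

The function $f$ is convex. To bound its third derivative, put one derivative on the $1$-Lipschitz function $\chi_k$ and one on each copy of $\phi$. By~\eqref{fisher} and $\Vert P\Vert=1$, the third derivative has norm at most $\kappa\pi^2/\delta^2=2L$.

Let $t^*\coloneqq-\omega\sum_j\epsilon_je_{i_j}$. Then $\chi_k$ equals its lower bound $-\omega$ within $L^\infty$ distance $\gamma$ of $t^*$. Thus $x^*\coloneqq\sum_i[t^*]_ib_i$ minimizes $f$, with $f^*=-\kappa\omega$, and $x^*\in\mathcal{U}(u)$ by~\eqref{cube}. Finally, Jensen's inequality gives $f(y_j)\geq\kappa\ell_j(Py_j)\geq-\kappa\omega/2$. Hence, for every $j$,
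\begin{align*}
f(y_j)-f^*\geq\frac{\kappa\omega}2=\frac{L\omega^3}{256\pi^2k^2},
\end{align*}
as claimed.
\end{proof}

\end{document}
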